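# Uniform approximation of Korobov layers by deep neural networks with and without weight sharing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weight sharing is a common explanation for the efficiency of deep convolutional neural networks (DCNNs). We determine how much it saves when a network must approximate, uniformly and to accuracy $\epsilon$, $m$ Korobov functions placed on the sliding windows of its input, of which $r$ are distinct. Up to logarithmic factors, a one-channel DCNN needs $m+\sqrt r\,\epsilon^{-1/4}$ free parameters. A layered ReLU network without sharing needs $m+\sqrt{mr}\,\epsilon^{-1/4}$ nonzero parameters when its depth and sparsity pattern are chosen optimally. We prove matching upper and lower bounds in both cases. Thus sharing can save a factor $\sqrt m$, even when the $m$ functions are unrelated.

**Keywords** Deep convolutional neural networks · Weight sharing · Korobov spaces · Lower bounds

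**Mathematics Subject Classification (2010)** 68T07 · 41A25 · 41A46

## 1 Introduction

The cost of approximating one Korobov function by a deep neural network is known up to logarithmic factors [9, 12, 19, 20]. A convolutional network, however, evaluates many functions at once, each on a small part of its input.

Mao and Zhou [11] established rates for approximating Korobov functions by DCNNs. Their basic block [11, Lemma 2] applies one univariate function to all $L$ components of a vector, and in [11, Section 3] they name weight sharing as a reason for the economy of DCNNs. Yet for $V$ iterations their block uses about $V^2L$ free parameters, which is no fewer than $L$ separate networks would use. This raises a question. *When many Korobov functions are evaluated side by side, how many parameters does a DCNN need, and how many does the best network without weight sharing need?* We answer both parts in the uniform norm.

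Let $\sigma(t)=\max\{t,0\}$ act componentwise. All our networks have the layered form

$$h^{(0)}=x\in\mathbb R^n,\qquad h^{(j)}=\sigma\big(A^{(j)}h^{(j-1)}-b^{(j)}\big),\quad j=1,\dots,J. \tag{1.1}$$

**Definition 1** A **DNN** of depth $J$ is a network (1.1) with arbitrary widths and matrices, and with output $\Phi(x)=A^{(J+1)}h^{(J)}-b^{(J+1)}$. Its **size** is the number of nonzero entries of all its matrices and biases.

**Definition 2** Fix $s\ge2$. A **DCNN** is a network (1.1) with widths $d_j=n+js$ and $A^{(j)}z=w^{(j)}*z$. Here the filter $w^{(j)}$ is supported in $\{0,\dots,s\}$, and $z$ is extended by zeros. The outputs are $\Phi_k(x)=h^{(J)}_{i_0+k}-1$, $k=1,\dots,m$, for a fixed $i_0$.

A bias is **tied** if all its entries other than the first $s$ and the last $s$ are equal. We count $s+1$ **free parameters** for each filter, $2s+1$ for each tied bias, and $d_j$ for any other bias $b^{(j)}$. The last bias is always counted in full.

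This is the model of [11, 22], with a vector output as in [11, Lemma 2].

Let $1\le p\le\infty$. The **Korobov space** $X^{2,p}([0,1]^d)$ consists of the functions that vanish on the boundary and whose derivatives of order at most two in each variable lie in $L^p$. Its norm is $\|f\|_{\mathbf 2,p}=\|D^{\mathbf2}f\|_p+\|f\|_p$, where $D^{\mathbf 2}=\partial_1^2\cdots\partial_d^2$.

**Definition 3** Let $1\le r\le m$ and $n=m+d-1$. The class $\mathcal F_{m,r}$ of **Korobov layers** consists of the maps $F:[0,1]^n\to\mathbb R^m$ given by

$$F_k(x)=f_k(x_k,\dots,x_{k+d-1}),\qquad \|f_k\|_{\mathbf 2,p}\le1,\quad k=1,\dots,m,$$

where at most $r$ of the functions $f_k$ are distinct.

The case $r=1$ is a nonlinear convolution. For $r=m$ the functions are unrelated.

## 2 Main results

We say that $\Phi$ **$\epsilon$-approximates** $F$ if $|\Phi_k(x)-F_k(x)|\le\epsilon$ for all $k$ and all $x\in[0,1]^n$.

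Let $\mathcal N(m,r,\epsilon)$ be the least number of free parameters with which DCNNs can $\epsilon$-approximate every $F\in\mathcal F_{m,r}$. Let $\mathcal S_J(m,r,\epsilon)$ be the least size with which DNNs of depth at most $J$ can do so. We allow $J=\infty$, and the architecture may depend on $F$. Put

$$H=r\,\epsilon^{-1/2},\qquad \lambda=\log_2(m/\epsilon).$$

The positive constants $c,C,\kappa$ and $\epsilon_0\le\frac14$ depend only on $d$ and $s$.

**Theorem 1** *For $1\le p\le\infty$, $1\le r\le m$ and $0<\epsilon\le\epsilon_0$,*

$$c\Big(m+\sqrt{H/\lambda}\Big)\le \mathcal N(m,r,\epsilon)\le\lambda^\kappa\Big(m+\sqrt H\Big). \tag{2.1}$$

**Theorem 2** *Under the same assumptions, for $\lambda^\kappa\le J\le\infty$,*

$$c\Big(m+\sqrt{mH/\lambda}+\frac{H}{J\lambda}\Big)\le \mathcal S_J(m,r,\epsilon)\le\lambda^\kappa\Big(m+\sqrt{mH}+\frac HJ\Big). \tag{2.2}$$

The upper bounds are proved in Section 6 and the lower bounds in Section 7. We write $\widetilde O(X)$ for a quantity bounded by $\lambda^CX$, and $X\approx Y$ when $X=\widetilde O(Y)$ and $Y=\widetilde O(X)$.

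**Corollary 1** *The factor saved by DCNNs is*

$$\frac{\mathcal S_\infty(m,r,\epsilon)}{\mathcal N(m,r,\epsilon)}\approx\min\Big\{\sqrt m,\ 1+\sqrt{H/m}\Big\}.$$

*In particular, $\mathcal S_\infty\approx\mathcal N^{3/2}$ when $m\approx\sqrt H$.*

*Proof* If $m\le\sqrt H$, then $\mathcal N\approx\sqrt H$ and $\mathcal S_\infty\approx\sqrt{mH}$. Otherwise $\mathcal N\approx m$ and $\mathcal S_\infty\approx m+\sqrt{mH}$. □

**Example 1** Take $d=1$, so that $F(x)=(f_1(x_1),\dots,f_m(x_m))$. The costs below are stated up to logarithmic factors.

| Target | $m$ separate optimal DNNs | Best DNN | Best DCNN |
|---|---|---|---|
| one function, $\epsilon=m^{-4}$ | $m^2$ | $m^{3/2}$ | $m$ |
| $m$ unrelated functions, $\epsilon=m^{-2}$ | $m^{3/2}$ | $m^{3/2}$ | $m$ |

In the second row, a DNN gains essentially nothing from treating the functions together. A DCNN needs only $\widetilde O(1)$ parameters per function, although the target has no translation symmetry. What it shares is the procedure that decodes the stored coefficients.

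## 3 Comparisons and discussion

For one function in $X^{2,\infty}$, the constructions of [12] for DNNs and [11] for DCNNs use $\widetilde O(\epsilon^{-1/2})$ parameters. Higher smoothness is treated in [8]. Bit extraction [2, 21] lowers the cost for DNNs to $\widetilde O(\epsilon^{-1/4})$, which is nearly optimal [9, 19, 20]. Yang and Fan [19] obtain the same order for CNNs with downsampling.

Running these DNNs in parallel gives $\mathcal S_\infty=\widetilde O(m\epsilon^{-1/4})$, while VC-dimension estimates [1, 6] give a lower bound of order $\sqrt r\,\epsilon^{-1/4}$. Theorem 2 closes this gap. For $r=1$ and $m\le\epsilon^{-1/2}$, it improves each of the two bounds by a factor of about $\sqrt m$.

If $r=1$ and several channels are allowed, a CNN can run one network at every position; see [15] for results of this kind. Theorem 1 uses a single channel and covers unrelated functions. The advantage of weight sharing proved in [18] concerns sample complexity.

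The advantage found here requires depth. Remark 1 shows that below depth $\sqrt{H/m}$, no layered architecture with polynomially many neurons saves more than logarithmic factors by sharing.

Several ingredients come from earlier work.

- Joint evaluation of many copies of a Boolean function goes back to Uhlig [17] and Paul [14]. Sorting is a standard way to answer many table queries at once; see [7].
- Routing data by masked shifts is used in [5].
- Taking medians over shifted grids is from [10, 16].
- Topological lower bounds on width are familiar from the study of universality; see [13].

Uniform approximation adds a difficulty that Boolean circuits do not have. A continuous network cannot digitize all its inputs correctly, and a wrong address must not damage the other queries. Lemma 4 deals with this. Lemma 3 then decodes all the answers with one set of parameters.

The results have some limits. We have not optimized the logarithms, and the term $m$ on the left of (2.1) comes from counting the last bias. As in other bit-extraction results, the parameters need high precision and depend discontinuously on $F$. The term $\sqrt{mH/\lambda}$ in (2.2) uses both the vector output and the layered form (1.1), in which a skip connection is paid for in every layer that it crosses. We do not know whether this term persists for scalar sums $\sum_kF_k$, or when long skip connections have unit cost.

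## 4 Three basic blocks

All intermediate values below are continuous functions on $[0,1]^n$, so they are bounded. All lengths and iteration counts are at most $2^{C\lambda}$.

We use Batcher's bitonic sorter [3]. On $2^\ell$ wires it has $O(\ell^2)$ stages, and each stage compares disjoint pairs of wires at one fixed distance.

Call a DNN **light of order $L$** if

- its depth is $\widetilde O(1)$,
- its widths and size are $\widetilde O(L)$, and
- its matrix entries are dyadic rationals with $\widetilde O(1)$ binary digits.

Its biases may be any real numbers. By the identity $t=\sigma(t)-\sigma(-t)$, lightness is preserved when $\widetilde O(1)$ such networks are composed, or when $\widetilde O(L)$ further values are carried alongside.

### 4.1 Representing sparse layers by DCNNs

The first lemma is from [22]; see also [11, Lemma 1]. We recall the proof because we need the form of the last bias.

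**Lemma 1** *Let $W$ be supported in $\{0,\dots,L\}$, where $L\ge1$. On bounded inputs, the map $z\mapsto\sigma(W*z-b)$ is realized by $J=\lceil L/(s-1)\rceil$ convolutional layers. All their biases except the last are tied. The last is also tied if $b$ is a constant vector.*

*Proof* Grouping the real linear and quadratic factors of $\sum_iW_it^i$ gives $W=w^{(J)}*\cdots*w^{(1)}$. Let $M_0=0$ and choose $M_1,\dots,M_{J-1}$ large. For $j<J$, the tied biases $b^{(j)}=M_{j-1}w^{(j)}*\mathbf1-M_j\mathbf1$ give

$$h^{(j)}=w^{(j)}*\cdots*w^{(1)}*z+M_j\mathbf1 .$$

Finally take $b^{(J)}=M_{J-1}w^{(J)}*\mathbf1+b$. □

We say that a layer **holds** $z$ if it equals $[\mathbf0,z+a,\mathbf0]$ for a vector $a$ that does not depend on the input.

A very large bias entry erases a component, and a very negative one passes it with a constant added. So one application of Lemma 1 turns a layer holding $z$ into a layer holding $E(W*z)$, for any diagonal $0$–$1$ matrix $E$. We call $E$ a **mask**. Trailing zeros can be appended by declaring the filter to be longer.

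**Lemma 2** *Let $z\mapsto\sigma(Az-b)$ be a layer of a light network of order $L$. Starting from a layer that holds $z$, a DCNN produces $[\mathbf0,\sigma(Az-b),\mathbf0]$ in $\widetilde O(L)$ layers. All but $\widetilde O(1)$ of their biases are tied.*

*Proof* Expand every entry of $A$ into signed powers of two. This gives $\widetilde O(L)$ terms, each with a row, a column and a value, and only $\widetilde O(1)$ different values occur. Let $D=\widetilde O(L)$ be a power of two that exceeds the combined number of terms, rows and columns. Pad $z$ with zeros to length $D$.

Let $Z_t$ be the shift by $t$ places, with zero fill. Call a $D\times D$ matrix *simple* if it has the form $\sum_{i=1}^3a_iE_iZ_{t_i}$, with masks $E_i$ and $|t_i|<D$.

A simple matrix takes two applications of Lemma 1 with filters of length $O(D)$. The first has taps $a_i$ at $3Di+t_i$. It writes three disjoint copies of $z$, and its mask leaves $a_iE_iZ_{t_i}z$ at offset $3Di$. The second has unit taps at $0$, $3D$ and $6D$, and its mask keeps the sum of the three blocks at offset $9D$.

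Each of the following is a product of $\widetilde O(1)$ simple matrices.

1. *A permutation.* Run the bitonic sorter on the permutation and record its exchanges. Each stage is simple.
2. *A diagonal matrix with $\widetilde O(1)$ different entries.* Use one factor $aE+(I-E)$ for each value $a$.
3. *Running sums within the intervals of a partition of $\{1,\dots,D\}$.* Apply $I+E_tZ_{2^t}$ for $t=0,\dots,\log_2D-1$. Here $E_t$ selects the positions $i$ that lie in the same interval as $i-2^t$.

Give each column $j$ an interval consisting of a head and one place for each of its terms. Permute $z_j$ to the head, and copy it along the interval by running sums. A diagonal matrix multiplies the copies by the values of the terms and erases everything else.

Next permute the products into one interval for each row, with one extra zero in each interval. Take running sums, and permute the totals to the front. The layer now holds $Az$ there. One more application of Lemma 1 subtracts $b$, applies $\sigma$ and erases the remaining components. □

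### 4.2 Iterating tooth functions with shared weights

Let $S(t)=2\sigma(t)-4\sigma(t-\frac12)+2\sigma(t-1)$ be the hat function, and let $S_V$ be its $V$-fold iterate. Define

$$\varphi(t)=S(t)+2\sigma(t-1)-\sigma(t-2).$$

Then $\varphi=S$ on $[0,1]$, $\varphi(t)=t$ for $t\ge2$, and $\varphi$ maps $[0,R]$ into itself for every $R\ge2$.

An **$(L,V)$ tooth block** applies $\varphi$ to each of $L$ nonnegative numbers $V$ times. As a DNN it has depth $V$ and size $O(LV)$. In a DCNN, this product becomes a sum.

**Lemma 3** *Starting from a layer that holds its input, a DCNN realizes an $(L,V)$ tooth block in $\widetilde O(L)+O(V)$ layers. All but $\widetilde O(1)$ of their biases are tied.*

*Proof* Let the inputs $y_1,\dots,y_L$ lie in $[0,R]$, where $R\ge2$. For $y\ge0$ we can write

$$\varphi(y)-3y=-\sigma(y)-4\sigma(y-\tfrac12)+4\sigma(y-1)-\sigma(y-2)=\sum_{i=1}^{\nu}a_i\sigma(y-t_i),$$

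with $\nu=80$, $|a_i|=\frac18$ and $t_i\in[0,2]$. Put $M=2(\nu+1)R$ and $c_i=M/(M+t_i)\in[\frac12,1]$.

By Lemma 2, we may place the numbers $M+y_k$ at distance $2\nu+1$ from each other, with zeros elsewhere. We follow one of them, $M+y$, and measure offsets from its position.

First use the filter $W=(3,c_1,\dots,c_\nu)$ and the constant bias $M$. At offsets $0,\dots,\nu$ this produces

$$2M+3y,\quad c_1\sigma(y-t_1),\ \dots,\ c_\nu\sigma(y-t_\nu),$$

and the entries between these groups are zero.

Next use the filter with $W'_\nu=1$ and $W'_{\nu-i}=a_i/c_i$ for $1\le i\le\nu$, again with the constant bias $M$. Different groups do not overlap. At offset $\nu$ the result is

$$2M+3y+\sum_{i=1}^\nu a_i\sigma(y-t_i)-M=M+\varphi(y).$$

At any other offset, the large entry $2M+3y$ meets a tap of modulus at most $\frac14$. The convolution there is at most $\frac14(2M+3R)+\nu R<M$, so the bias erases it.

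We have recovered the initial arrangement, shifted by $\nu$, with $\varphi(y_k)$ in place of $y_k$. Both biases were constant, so by Lemma 1 this took $O(1)$ layers with tied biases. Repeat it $V$ times, and collect the results by Lemma 2. □

### 4.3 Reading a table in the presence of invalid addresses

**Lemma 4** *Let $\theta_0,\dots,\theta_{K-1}\in[0,1]$. There is a light network of order $K+m$ with inputs $t_1,\dots,t_m$ whose $k$-th output is $\theta_{t_k}$ whenever $t_k\in\{0,\dots,K-1\}$. This holds whatever real values the other inputs take.*

The proof is in the Appendix.

## 5 Constructing the networks

### 5.1 Encoding the functions

We use the hierarchical basis of [4]. For $\boldsymbol l\in\mathbb N^d$ and odd integers $0<i_j<2^{l_j}$, put

$$\phi_{\boldsymbol l,\boldsymbol i}(y)=\prod_{j=1}^d\sigma\big(1-|2^{l_j}y_j-i_j|\big).$$

For fixed $\boldsymbol l$, the supports have disjoint interiors. Every $f\in X^{2,p}$ has the uniformly convergent expansion [4, Section 3]

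$$f=\sum_{\boldsymbol l,\boldsymbol i}v_{\boldsymbol l,\boldsymbol i}\phi_{\boldsymbol l,\boldsymbol i},\qquad v_{\boldsymbol l,\boldsymbol i}=(-1)^d2^{-|\boldsymbol l|_1-d}\int\phi_{\boldsymbol l,\boldsymbol i}\,D^{\mathbf2}f .$$

If $\|f\|_{\mathbf2,p}\le1$, then $\|D^{\mathbf2}f\|_1\le1$, and therefore

$$\sum_{\boldsymbol i}|v_{\boldsymbol l,\boldsymbol i}|\le2^{-|\boldsymbol l|_1-d}. \tag{5.1}$$

Round each coefficient toward zero to a multiple of $2^{-q}$, and call the resulting function $\tilde f$. By (5.1), only levels with $|\boldsymbol l|_1<q$ survive, $|\tilde f|\le\frac12$, and

$$\|f-\tilde f\|_\infty\le\sum_{\boldsymbol l}\min\{2^{-q},2^{-|\boldsymbol l|_1}\}\le C_1q^d2^{-q}, \tag{5.2}$$

where $C_1$ depends only on $d$. In the maximum norm, each level of $\tilde f$ has Lipschitz constant at most $d2^{-d}\le1$. Hence $\tilde f$ is $q^d$-Lipschitz.

Let $q$ be the least positive integer with $(C_1+1)q^d2^{-q}\le\epsilon$. Then $q=O(\lambda)$ and $2^q=\widetilde O(1/\epsilon)$. By (5.1), the number of nonzero coefficients of $\tilde f$ on level $\boldsymbol l$ is at most

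$$\min\{2^{|\boldsymbol l|_1},2^{q-|\boldsymbol l|_1}\}\le2^{q/2}.$$

For each nonzero coefficient of each of the distinct functions, form a record of fixed length $O(\lambda)$. It contains the number of the function, the pair $(\boldsymbol l,\boldsymbol i)$ and the coefficient. Sort the records and pad the result to a length that is a power of two and at least $2H$. We obtain a table $\mathsf T$ of $\widetilde O(H)$ bits.

Suppose we are given the number of a function and a point $\xi\in\{0,\dots,2^q\}^d$ in binary. At $2^{-q}\xi$, each of the at most $q^d$ levels has at most one nonzero basis function, and its coefficient can be found by binary search. So the binary digits of $1+\tilde f(2^{-q}\xi)$ can be computed exactly in $\widetilde O(1)$ bit operations and reads of $\mathsf T$.

Unrolling this computation gives a circuit $\mathcal C$ with $\widetilde O(1)$ gates. Each gate is either a NAND or a read of one bit of $\mathsf T$ at an address given in binary.

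### 5.2 Evaluating all the functions together

The network has $(2d+1)m$ **lanes**, indexed by $(k,u)$ with $1\le k\le m$ and $0\le u\le2d$. Different lanes interact only through Lemma 4 and in the final step.

*Digitizing.* For each coordinate $x_j$ of its window, lane $(k,u)$ forms $z=2^qx_j+u/(2d+1)$. For $i=q,\dots,0$ it computes $\beta_i=\chi(z-2^i)$ and replaces $z$ by $z-2^i\beta_i$, where

$$\chi(t)=\sigma\big((2d+1)t+1\big)-\sigma\big((2d+1)t\big).$$

The function $\chi$ equals the indicator of $[0,\infty)$ outside $(-\frac1{2d+1},0)$. So the $\beta_i$ are the binary digits of the integer part $\xi_j$ of the initial $z$, unless its fractional part exceeds $1-\frac1{2d+1}$. For a given $x_j$, this exception occurs for at most one $u$.

Call a lane **valid** at $x$ if the exception occurs for none of its $d$ coordinates. Then

$$\text{for every }x\text{ and }k,\text{ at least }d+1\text{ of the lanes }(k,u)\text{ are valid.} \tag{5.3}$$

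*Running the circuit.* Each lane runs $\mathcal C$ one gate at a time, with the number of $f_k$ supplied by biases. A NAND gate is $1-\sigma(\alpha+\beta-1)$. We make no claim about the values in invalid lanes.

*Reading a bit.* Fix a power of two $B$ with $1\le B\le2H$, and cut $\mathsf T$ into $K=\widetilde O(H/B)$ words of $B$ bits.

The function $S_2$ maps each of $I_0=[0,\frac14]$ and $I_1=[\frac34,1]$ onto $[0,1]$. Taking successive preimages, we find $\theta_j\in[0,1]$ such that

$$S_{2i}(\theta_j)\in I_{\mathsf T[jB+i]},\qquad 0\le i<B,\quad 0\le j<K. \tag{5.4}$$

Suppose that a valid lane requests the address $jB+i$, where $i=\sum_e\iota_e2^e$ in binary. One use of Lemma 4 serves all the lanes and gives this lane $y=\theta_j$. Then, for $0\le e<\log_2B$, we do two things.

1. A tooth block with $V=2^{e+1}$ computes $y'=S_V(y)$ from a copy of $y$. All other values of the lane are nonnegative. We add $2$ to them before the block and subtract $2$ after it, so they pass unchanged.
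2. We replace $y$ by $\sigma(y-\iota_e)+\sigma(y'-1+\iota_e)$. This equals $y$ if $\iota_e=0$ and $y'$ if $\iota_e=1$.

At the end $y=S_{2i}(\theta_j)$. By (5.4), the requested bit is $\sigma(2y-\frac12)-\sigma(2y-\frac32)$.

*Output.* Each lane assembles its output digits into a number. We let $\Phi_k+1$ be the median of the numbers from the lanes $(k,0),\dots,(k,2d)$. It is computed with $O(1)$ minima and maxima.

### 5.3 Complexity analysis

The construction is a composition of $\widetilde O(1)$ light networks of order $K+m$ and $\widetilde O(1)$ tooth blocks. Each tooth block has $L=\widetilde O(m)$ and $V\le B$. The $K$ stored words appear only inside the network of Lemma 4 and are never carried through a tooth block.

As a DNN, the construction therefore has

$$\text{size }\ \widetilde O(H/B+mB),\qquad\text{depth at most }\lambda^{\kappa_0}B, \tag{5.5}$$

for a constant $\kappa_0$.

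By Lemmas 2 and 3, it is also realized by a DCNN of depth $J=\widetilde O(H/B+m+B)$ in which only $\widetilde O(1)$ biases are not tied. The number of free parameters is at most

$$(3s+2)J+\widetilde O(1)\,(n+Js)=\widetilde O(H/B+m+B). \tag{5.6}$$

## 6 Estimating the approximation error

*Proof of the upper bounds in Theorems 1 and 2* Fix $x\in[0,1]^n$. By induction over the gates of $\mathcal C$, every valid lane computes exactly the bits that $\mathcal C$ does. At a read gate, this uses the fact that Lemma 4 tolerates arbitrary addresses from the invalid lanes.

A valid lane $(k,u)$ thus outputs $1+\tilde f_k(2^{-q}\xi)$, where $2^{-q}\xi$ is within $2^{-q}$ of $(x_k,\dots,x_{k+d-1})$ in the maximum norm. By (5.2) and the Lipschitz bound,

$$|\tilde f_k(2^{-q}\xi)-F_k(x)|\le(C_1+1)q^d2^{-q}\le\epsilon .$$

By (5.3), the median lies between the smallest and the largest valid output. Hence $|\Phi_k(x)-F_k(x)|\le\epsilon$. The median is also positive, so it can be a component of the last layer, as Definition 2 requires.

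For Theorem 1, take $B$ in (5.6) to be the largest power of two not exceeding $\sqrt H$.

For Theorem 2, take $B$ in (5.5) to be the largest power of two not exceeding

$$\min\big\{1+\sqrt{H/m},\ J\lambda^{-\kappa_0}\big\}.$$

This is possible when $\kappa\ge\kappa_0$. The depth is then at most $J$, and

$$mB\le m+\sqrt{mH},\qquad H/B\le2\sqrt{mH}+2\lambda^{\kappa_0}H/J.$$

Both upper bounds follow for $\kappa$ large enough. □

## 7 Lower bounds

We use one family of targets for two purposes. It forces the network to encode many signs, and it forces every layer to be wide.

Fix a smooth function $\zeta$ on $[0,1]^d$ that equals $1$ on $[\frac14,\frac34]^d$ and vanishes near the boundary. Fix $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\psi(0)=1$. For $N\in\mathbb N$ and $\omega\in\{\pm1\}^N$, put $z_a=\frac14+\frac{2a-1}{4N}$ and

$$g_\omega(y)=c_0\,\zeta(y)\Big(y_1+N^{-2}\sum_{a=1}^N\omega_a\,\psi\big(2N(y_1-z_a)\big)\Big).$$

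The bumps have disjoint supports in $(\frac14,\frac34)$, and $D^{\mathbf2}$ differentiates them at most twice. So some $c_0\in(0,1]$, depending only on $d$, gives $\|g_\omega\|_{\mathbf2,p}\le1$ for all $N$, $\omega$ and $p$.

Let $\epsilon\le\epsilon_0=c_0/8$ and $N=\lfloor\sqrt{c_0/(2\epsilon)}\rfloor$. A **test layer** has $f_k=g_{\omega^k}$ for $k\le r$ and $f_k=f_r$ for $k>r$. There are $2^Q$ test layers, where $Q=rN$ satisfies $cH\le Q\le H$.

Since $c_0N^{-2}\ge2\epsilon$, every $\epsilon$-approximation $\Phi$ of a test layer satisfies

$$\operatorname{sgn}\big(\Phi_k(z_a\mathbf1)-c_0z_a\big)=\omega^k_a,\qquad k\le r,\quad a\le N. \tag{7.1}$$

**Lemma 5** *If a DNN of depth $J$ $\epsilon$-approximates a test layer, then each of its $J+1$ matrices has at least $m$ nonzero rows. In particular, its size is at least $m(J+1)$.*

*Proof* For $t$ on the boundary of $[-1,1]^m$, put $x(t)_k=\frac12+\frac14t_k$ for $k\le m$, and set the other coordinates to $\frac12$.

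Suppose that some matrix has fewer than $m$ nonzero rows. Then at most $m-1$ components of its layer depend on the input. By the Borsuk–Ulam theorem, this layer takes the same value at $x(t)$ and $x(-t)$ for some $t$. Hence $\Phi(x(t))=\Phi(x(-t))$.

But $|t_k|=1$ for some $k$, and for this $k$ we have $|F_k(x(t))-F_k(x(-t))|=c_0/2>2\epsilon$. This is a contradiction. □

The next lemma is the counting argument of [1, 2], stated so that it allows sharing.

**Lemma 6** *Fix a layered architecture of depth $J$ with $U$ hidden neurons, in which every matrix or bias entry is a constant or one of $P\ge1$ real parameters. As the parameters vary, the left side of (7.1) takes at most $\big(8e(J+1)(U+1)Q\big)^{P(J+1)}$ sign vectors.*

*Proof* By Warren's theorem, in the form given in [6], any $\nu$ polynomials of degree at most $\Delta$ in $P$ variables take at most $(8e\Delta\nu)^P$ sign vectors in $\{-1,0,1\}^\nu$.

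Fix the signs of the pre-activations in the first $j-1$ layers at all the points $z_a\mathbf1$. The pre-activations of layer $j$ at these points are then polynomials of degree at most $j$ in the parameters. Apply Warren's theorem to each hidden layer in turn, and then to the $Q$ quantities in (7.1). □

*Proof of the lower bound in Theorem 2* Let $P=\mathcal S_J(m,r,\epsilon)$. Lemma 5 gives $P\ge m$. If $P\ge Q$, then also $P\ge\sqrt{mQ}$, and the bound follows. So assume that $P<Q$.

Choose an approximating DNN of size at most $P$ and depth at most $J$ for each test layer. By Lemma 5, its depth $J'$ satisfies

$$J'+1\le J_*:=\min\{J+1,\ P/m\}.$$

After repeatedly deleting neurons with no nonzero outgoing weight, it has at most $P$ hidden neurons. Since $n\le P+d$, there are at most $(CP)^{2P}$ choices of the widths and the positions of the nonzero entries.

All $2^Q$ sign vectors occur in (7.1). Lemma 6 therefore gives

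$$2^Q\le(CP)^{2P}\,(CP^2Q)^{PJ_*}.$$

Since $P<Q\le m\epsilon^{-1/2}$, it follows that $Q\le C\lambda PJ_*$. The two terms in the definition of $J_*$ yield

$$P\ge \frac{cH}{J\lambda}\qquad\text{and}\qquad P^2\ge\frac{c\,mH}{\lambda}.$$

Together with $P\ge m$, this proves the bound. □

*Proof of the lower bound in Theorem 1* Let $P=\mathcal N(m,r,\epsilon)$. A DCNN with at most $P$ free parameters has depth at most $P$ and satisfies $m\le d_J\le P$. So it has at most $P^2$ hidden neurons.

There are at most $P^22^P$ choices of the depth, the index $i_0$ and the set of tied biases. By (7.1) and Lemma 6,

$$2^Q\le P^22^P\,(CP^3Q)^{P(P+1)}.$$

Thus either $P\ge Q$ or $Q\le C\lambda P^2$. In both cases $P\ge c\sqrt{H/\lambda}$. Together with $P\ge m$, this proves the bound. □

**Remark 1** Suppose that one architecture as in Lemma 6, with $J\ge1$ and any pattern of sharing, $\epsilon$-approximates all of $\mathcal F_{m,r}$. Lemmas 5 and 6 give $P\ge cH/\big(J\log(U/\epsilon)\big)$. For $\lambda^\kappa\le J\le\sqrt{H/m}$, Theorem 2 attains size $\widetilde O(H/J)$ with no sharing. So in this range of depths, sharing saves only logarithmic factors when $U$ is polynomial in $m/\epsilon$.

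## Appendix: Proof of Lemma 4

We sort the addresses together with the table, take running sums, and undo the sorting.

Each wire carries a *key* and a *load*.

- For $0\le j<K$, a table wire has key $j-\frac12$ and load $u_j=1+\theta_j-\theta_{j-1}\in[0,2]$, where $\theta_{-1}=0$. These constants are supplied by biases.
- For $1\le k\le m$, a query wire has key $t_k$ and load $0$.
- Further wires, with key and load $0$, bring the total up to a power of two.

Define $G(t)=\sum_{j-1/2<t}u_j$. Then $G(j)=j+1+\theta_j$ for integers $0\le j<K$.

Let $D$ be the number of stages of the bitonic sorter. Let $\eta$ be the power of two with $\frac1{16D}<\eta\le\frac1{8D}$. For $\rho\ge0$, let $\Gamma_\rho$ be the set of real numbers at distance greater than $\rho\eta$ from every table key.

*Comparators.* A comparator replaces keys $(t,t')$ by $(\min\{t,t'\},\max\{t,t'\})$. It replaces the loads $(u,u')$ by

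$$(u+\delta,\ u'-\delta),\qquad \delta=\max\{-g,\min\{g,u'-u\}\},\qquad g=\frac{2K}{\eta}\,\sigma(t-t'). \tag{A.1}$$

This preserves the sum of the loads, and both new loads lie between the old ones. For loads in $[0,2K]$, each load follows its key exactly if $t\le t'$ or $t\ge t'+\eta$. We call the comparator *close* in the remaining case, $0<t-t'<\eta$.

*Forward pass.* We claim that after $\rho$ stages:

(a) every wire with key in $\Gamma_\rho$ has load $0$;

(b) for every $t\in\Gamma_\rho$, the total load on wires with key less than $t$ is $G(t)$.

Both statements hold for $\rho=0$. In the induction step, only close comparators with nonzero total load need attention. By (a), one of the two keys of such a comparator is within $\rho\eta$ of a table key. Both keys are then within $(\rho+1)\eta$ of that table key. So they lie outside $\Gamma_{\rho+1}$, and on the same side of every $t\in\Gamma_{\rho+1}$. Since the sum of their loads is preserved, (a) and (b) follow.

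After $D$ stages the keys are sorted. Replace the loads by their running sums, computed by doubling as in Lemma 2. These sums lie in $[0,2K]$. By (a) and (b), every wire with key $t\in\Gamma_D$ now carries $G(t)$.

*Backward pass.* Apply (A.1) to these sums, taking the stages in reverse order and using the numbers $g$ stored from the forward pass. Assign to each wire the key that it had at the corresponding point of the forward pass.

We claim that after $\rho$ reverse stages, every wire with key $t\in\Gamma_{D+\rho}$ carries $G(t)$. Again only close comparators matter. If one of the two keys is in $\Gamma_{D+\rho+1}$, then both are in $\Gamma_{D+\rho}$, and no table key lies between them. The two values are therefore equal, so (A.1) leaves them unchanged. This proves the claim.

Since $2D\eta\le\frac14$, every integer lies in $\Gamma_{2D}$. Hence, if $t_k\in\{0,\dots,K-1\}$, the $k$-th query wire ends with the value $t_k+1+\theta_{t_k}$. Subtracting $t_k+1$ gives the required output.

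The network has depth $O(D)$ and carries $O\big((K+m)D\big)$ values. Each layer has $O\big((K+m)D\big)$ nonzero entries, and the matrix entries are integers with $O(\lambda)$ digits. So it is light of order $K+m$. □
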